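\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\be}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\spn}{\operatorname{span}}

\title{Labels Remove the Dimension from\\ Data Selection for Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
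\maketitle

\begin{abstract}
A selector picks $n$ rows of a large dataset, with repetition, so that the unweighted least-squares fit of these rows has small excess loss on the whole dataset, relative to the optimal loss. In the worst case over designs with $d$ features and normalized leverage $\kappa$, this ratio is about $d\kappa/n$ without access to the labels, and Borodow showed that the labels improve it by a factor of at most two. We show that the factor is unbounded when the features follow a fixed bounded distribution and only the labels are adversarial. If the support surrounds the origin, the optimal ratio for scalar labels is $(1+o(1))/(2n)$, in every dimension and for every leverage. Regression is then exactly as cheap as selecting points for a mean on the real line. Selection without labels still costs $d\kappa/n$, so labels are worth exactly the factor $2d\kappa$. For an arbitrary support the leading constant is at most $9\ell/4$, where $\ell\le d$ depends only on the signs of linear functions on the support; $\ell\le2$ for an intercept together with features in an ellipsoid. A second label per row destroys the effect and brings the factor back to at most two. We also determine how the gain develops with the budget. For a random spherical design of size polynomial in $n$, and $n$ above a fixed power of $d$, the optimal ratio has order $n^{-1}\sqrt{1+d/\log n}$ with labels and $d/n$ without them.
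\end{abstract}

\section{Introduction}\label{sec:intro}

Data selection asks how well a fixed learning rule can perform on a dataset when it is trained on $n$ well-chosen examples from it \citep{hanneke}. The basic result concerns the mean of real numbers: some $n$ of them, with repetition, have an average whose excess squared loss is at most $1/(2n-1)$ times the optimal loss, and this is sharp.

\citet{borodow} studied unweighted least squares with $d$ features and normalized leverage at most $\kappa$, and asked what the selector gains by seeing the labels. In the worst case over features and labels the gain is small. The optimal ratio is $d\kappa/n$ to leading order without the labels, and at least $d\kappa/(2n)$ with them. For scalar labels, however, his lower bound places a large label on an isolated feature vector, whose mass vanishes as $n$ grows. We keep the labels adversarial and let the features come from a fixed distribution. This leaves the label-blind constant unchanged, but it removes the leverage, and often the dimension, from the label-aware constant.

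\paragraph{Setting.} For a design $X$ with $m$ labels per row, let $A^{(m)}_X(n)$ be the worst case over the labels of the best excess ratio of $n$ rows. Let $B^{(m)}_X(n)$ be the corresponding value for a randomized selector that sees only $X$. We omit $m$ when $m=1$. Let $\mu$ be a compactly supported distribution on $\R^d$ of normalized leverage $\kappa$. We consider designs $X_n$ with $N_n\gg n$ rows from the support of $\mu$ whose empirical distributions tend to $\mu$, for example independent samples. Section~\ref{sec:setting} has the definitions.

\paragraph{Results.}
\begin{itemize}
\item \emph{Without labels} (Theorem~\ref{thm:blind}). If $\mu$ has no atom at the origin and does not split between two complementary subspaces, then $nB^{(m)}_{X_n}(n)\to d\kappa$.
\item \emph{One label} (Theorem~\ref{thm:one}). For every $\mu$,
\[
 \tfrac12\le\liminf_n nA_{X_n}(n)\le\limsup_n nA_{X_n}(n)\le\tfrac94\,\ell(\mu),
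\]
where $\ell(\mu)\le d$ is the \emph{sign depth} of the support. If $\ell(\mu)=1$, then
\[
 \lim_n nA_{X_n}(n)=\tfrac12 .
\]
This applies whenever the support contains a ball or a sphere centered at the origin. An intercept together with features that fill a strictly convex body has $\ell\le2$.
\item \emph{Several labels} (Theorem~\ref{thm:several}). Suppose that the support surrounds the origin and that hyperplanes have no mass. Then the constant for $m\ge2$ lies between $d\kappa/2$ and $d\kappa$. On the same designs, therefore, one label is worth $2d\kappa$ and two labels are worth at most $2$.
\item \emph{Finite budgets} (Theorem~\ref{thm:random}). Let $X$ have $N$ independent uniform rows on a sphere, with $d^2n\le N\le n^{O(1)}$ and $n$ at least a fixed power of $d$. With high probability $nA_X(n)=\Theta(\sqrt{d/\Lambda})$ and $nB_X(n)=\Theta(d)$, where $\Lambda=\min\{d,\log n\}$. Labels are worth $\Theta(\sqrt{d\log d})$ at polynomial budgets, and reach the value $\Theta(d)$ only at exponential ones.
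\end{itemize}
Table~\ref{tab:constants} collects the constants. None of the results assumes a model, a noise distribution or a bound for the labels.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lllll@{}}
\toprule
Features & $m$ & With labels & Without labels & Reference\\
\midrule
worst case over designs & any & in $[d\kappa/2,\,d\kappa]$ & $d\kappa$ & \citet{borodow}\\
density on a convex body around $0$ & $1$ & $1/2$ & $d\kappa$ & Theorems \ref{thm:blind}, \ref{thm:one}\\
the same & $\ge2$ & in $[d\kappa/2,\,d\kappa]$ & $d\kappa$ & Theorems \ref{thm:blind}, \ref{thm:several}\\
intercept and a strictly convex body & $1$ & in $[1/2,\,9/2]$ & $d\kappa$ & Theorems \ref{thm:blind}, \ref{thm:one}\\
any fixed distribution & $1$ & in $[1/2,\,9\ell/4]$ & at most $d\kappa$ & Theorem \ref{thm:one}\\
random spherical, finite $n$ & $1$ & $\Theta(\sqrt{d/\Lambda})$ & $\Theta(d)$ & Theorem \ref{thm:random}\\
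\bottomrule
\end{tabular}
\caption{The optimal excess ratio multiplied by $n$. In all rows but the last, $n\to\infty$ with $d$ fixed.}
\label{tab:constants}
\end{table}

\paragraph{Why one rare row is enough.} Call a row \emph{rare} if its residual is so large that a single copy matters, and \emph{frequent} otherwise. Measure fits in units in which the squared error is $n$ times the excess ratio. Suppose that no choice of proportions of the frequent rows gives an error of at most $\theta$. A fixed-point argument then yields a direction $\psi$ such that every frequent residual has the sign of $\ip x\psi$ and size at least $\theta|\ip x\psi|$. The full gradient vanishes, so the rare rows push back along $\psi$ with total force at least $\theta$. Their loss is bounded, so one of them does this in steps of length at most $1/\theta$.

Because the feature distribution is fixed, there is a frequent row with almost the same features as this rare row. The selector spends nearly the whole budget on these two rows. This is a one-dimensional mean problem, with error at most $1/(2\theta)$. The two rows leave $d-1$ directions undetermined, and when $\ell=1$ an arbitrarily small share of the budget sets them correctly. The errors $\theta$ and $1/(2\theta)$ agree at $\theta^2=\frac12$.

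\paragraph{Related work.} The closest work is \citet{borodow}, which also surveys the recent results on mean selection and on regression without a leverage bound. We take from it the comparison of the two selectors, the scaling with rare and frequent rows, the idea of changing the selected design, and the idea of preventing such changes with an extra label. Its general upper bounds are all at least $d\kappa/2$. Their proofs keep the selected design within a constant factor of the full one, whereas our selected designs may be nearly of rank one. For grouped designs it gives the constant $27d/128+O(1)$ without a leverage bound. Theorem~\ref{thm:one} shows that the leverage is irrelevant for every fixed distribution. The reduction of the support by Carath\'eodory's theorem is used in both \citet{hanneke} and \citet{borodow}.

With weights, $2d$ rows reproduce the full fit \citep{hanneke}; smaller budgets are treated by \citet{zhang} and \citet{liu}. \citet{boutsidis} and \citet{chen} construct weighted samples with and without access to the labels. \citet{ma} prove that an informed teacher can beat random sampling for a Gaussian mean and for a threshold classifier, and observe such gains numerically for ridge regression. We know of no earlier dimension-free bound for unweighted least squares with arbitrary labels.

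Several of our tools have classical relatives. The set of all weighted least-squares fits was described through residual signs by \citet{gilstein}. The direction $\psi$ is a quantitative version of the certificate of a nonfit in regression depth \citep{rousseeuw}, a subject in which \citet{amenta} also used Brouwer's theorem. Our iteration is modeled on facial reduction \citep{borwein}, and the sign depth is akin to the length of a longest chain of faces \citep{ito}. Richness, defined below, resembles the identification condition for binary response models \citep{manski}. The lower bound for random designs uses the inequality of \citet{kashin} and \citet{garnaev} for the kernel of a random matrix.

\paragraph{Organization.} Section~\ref{sec:setting} fixes the notation and Section~\ref{sec:blind} treats selection without labels. Sections~\ref{sec:game} and~\ref{sec:one} prove the main theorem. Section~\ref{sec:several} concerns several labels, Section~\ref{sec:random} finite budgets and Section~\ref{sec:disc} open questions.

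\section{Setting and sign depth}\label{sec:setting}

\paragraph{Designs and selections.} A \emph{design} is a family $X=(x_i)_{i\in[N]}$ in $\R^d$ with $N>d$ and $\Sigma_X=\E_Xxx^\top\succ0$, where $\E_X$ averages over the rows. The \emph{mass} of a set of rows is its size divided by $N$. Labels $Y=(y_i)$ in $\R^m$ define the loss $L(W)=\E_X\|y-Wx\|^2$, with minimizer $W^*$ and minimum $L^*$. A \emph{selection} is a vector $k\in\Z_{\ge0}^N$ with sum $n$. Its \emph{fit} $\hat W$ is the minimum-norm minimizer of $\sum_ik_i\|y_i-Wx_i\|^2$, and its \emph{excess ratio} is $\rho(k)=(L(\hat W)-L^*)/L^*$.

\begin{definition}
With $Y$ ranging over labels with $L^*>0$ and $Q$ over laws on selections, put
\[
 A^{(m)}_X(n)=\sup_Y\min_k\rho(k),\qquad B^{(m)}_X(n)=\inf_Q\sup_Y\E_{k\sim Q}\,\rho(k).
\]
\end{definition}

We have $A\le B$. Both values are nondecreasing in $m$, because labels can be padded with zeros.

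\paragraph{Weights.} For $m=1$ we write fits as vectors and use the scaled residuals
\[
 s_i=\sqrt{n/L^*}\,\big(\ip{x_i}{w^*}-y_i\big),\qquad\text{so that}\qquad\E_X\,sx=0,\qquad\E_X\,s^2=n .
\]
A weight vector $c\in[0,\infty)^N$ has the \emph{moments} $(|c|,G_c,g_c)$ and the \emph{gradient} $\nabla_c$, where
\[
 |c|=\sum_ic_i,\qquad G_c=\sum_ic_ix_ix_i^\top,\qquad g_c=\sum_ic_is_ix_i,\qquad\nabla_c(w)=G_cw+g_c .
\]
If $c=k/n$ and $G_c\succ0$, the zero of $\nabla_c$ is the \emph{scaled fit} $w=\sqrt{n/L^*}(\hat w-w^*)$, and
\begin{equation}\label{eq:rho}
 n\,\rho(k)=w^\top\Sigma_Xw .
\end{equation}

\paragraph{Feature distributions.} A \emph{feature distribution} is a probability measure $\mu$ on $\R^d$ whose support $S$ is compact and spans $\R^d$. Its normalized leverage is $\kappa=\max_{x\in S}x^\top\Sigma_\mu^{-1}x/d$, where $\Sigma_\mu=\int xx^\top d\mu$. A \emph{$\mu$-sequence} is a sequence of designs $X_n$ with rows in $S$ such that the empirical measures converge weakly to $\mu$ and the sizes satisfy $N_n/n\to\infty$. For such sizes, the initial segments of an independent sample from $\mu$ form a $\mu$-sequence almost surely.

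In proofs about $\mu$-sequences we change coordinates so that $\Sigma_\mu=I$. This does not affect selections with a nonsingular design. About the other fits we use only two facts that hold in any coordinates: they satisfy the normal equations, and they vanish when all selected labels vanish.

Put $R=d\kappa$ and fix $x_0\in S$ with $\|x_0\|^2=R$. Every neighborhood of $x_0$ has positive measure, and $N_n/n\to\infty$. Hence for each $a>0$ there are sets $J_n$ of rows with $n|J_n|/N_n\to a$ and $\max_{i\in J_n}\|x_i-x_0\|\to0$. We call the labels $\one_{J_n}$ a \emph{spike of rate $a$}. They satisfy
\begin{equation}\label{eq:spike}
 nw^*\to ax_0,\qquad nL^*\to a .
\end{equation}

\begin{definition}[Sign depth]\label{def:depth}
Vectors $\psi,\psi'$ are \emph{compatible} if $\ip x\psi\ip x{\psi'}\ge0$ for all $x\in S$. A \emph{chain} of length $q$ consists of pairwise compatible vectors $\psi_1,\dots,\psi_q$ and points $x_1,\dots,x_q\in S$ with
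\[
 \ip{x_j}{\psi_j}\ne0\quad\text{for all }j,\qquad\ip{x_i}{\psi_j}=0\quad\text{for }i<j .
\]
The \emph{sign depth} $\ell(\mu)$ is the largest length of a chain. We call $\mu$ \emph{rich} if any two compatible vectors are linearly dependent. We call it \emph{irreducible} if $S$ is not contained in the union of two complementary proper subspaces.
\end{definition}

\begin{proposition}\label{prop:depth}
(i) $1\le\ell(\mu)\le d$, and $\ell(\mu)=d$ if $S=\{\be_1,\dots,\be_d\}$. (ii) If $S$ meets every line through the origin in a nonzero point, then $\mu$ is rich. A rich distribution is irreducible and has $\ell(\mu)=1$. (iii) If $d\ge2$ and $S=\{1\}\times\Omega$ for a strictly convex body $\Omega\subset\R^{d-1}$, then $\mu$ is irreducible and $\ell(\mu)\le2$.
\end{proposition}

\begin{proof}
(i) The vectors $\psi_j$ of a chain are linearly independent. For the unit vectors take $\psi_j=x_j=\be_j$.

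(ii) For linearly independent $\psi,\psi'$ the product $\ip x\psi\ip x{\psi'}$ is negative on some line through the origin, apart from the origin itself. This gives the first claim. Richness excludes chains of length two. If $S\subset E\cup E'$ with complementary proper subspaces, choose nonzero $u\perp E$ and $u'\perp E'$. Then $u+u'$ and $u+2u'$ are compatible and independent, so $\mu$ is not rich.

(iii) Two proper affine subspaces cannot cover $\Omega$, so $\mu$ is irreducible. Regard vectors as affine functions on $\Omega$. If $\psi$ changes sign on $\Omega$, every compatible function vanishes at the interior zeros of $\psi$, and is thus a multiple of $\psi$. So no member of a chain of length at least three changes sign. By strict convexity $\psi_3$ then has at most one zero in $\Omega$. But it vanishes at the distinct points $x_1$ and $x_2$.
\end{proof}

\section{Selection without labels}\label{sec:blind}

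\begin{theorem}[Label-blind selection]\label{thm:blind}
Let $\mu$ be irreducible with $\mu(\{0\})=0$. For every $\mu$-sequence and every $m\ge1$, $\lim_nnB^{(m)}_{X_n}(n)=d\kappa$.
\end{theorem}

The upper bound is known. \citet[Appendix C.1]{borodow} shows by conditioned uniform sampling that if $x_i^\top\Sigma_X^{-1}x_i\le R'$ for all $i$ and $0<\varepsilon<1$, then
\begin{equation}\label{eq:uniform}
 nB^{(m)}_X(n)\le\frac{R'}{(1-\varepsilon)^2\,(1-d\,e^{-\varepsilon^2n/(2R')})}
\end{equation}
whenever the denominator is positive. He proves the matching lower bound for a particular design, and we need it for the given $\mu$. Labels that are continuous functions of the features force the selector to sample in proportion to $\mu$, and random signs near $x_0$ then cost $R/n$. The proof is in Appendix~\ref{app:blind}.

\section{The limit game}\label{sec:game}

In this section and the next, $m=1$. Fix a $\mu$-sequence and labels on each $X_n$. We describe the selections that are available in the limit. All limits are along a subsequence, which we refine as needed.

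\paragraph{Rare rows.} By Carath\'eodory's theorem, some probability vector $p$ on a bounded number of rows reproduces the averages of $xx^\top$, $sx$ and $s^2$. Number the rows of its support and put $a_j=np_j$ and $z_j=-s_j/n$. Then
\[
 \sum_ja_jz_j^2=1,\qquad\sum_ja_jz_jx_j=0 .
\]
We may assume that the size of the support is constant and that $x_j$, $z_j$ and $a_j$ converge, the last two possibly to infinite values. Call $j$ \emph{small} if $z_j\to0$. For every other $j$ the number $a_j\le z_j^{-2}$ is bounded, so $p_j\to0$. If $|z_j|\to\infty$, then also $a_jz_j\to0$. Call $j$ \emph{rare} if $z_j$ has a finite nonzero limit, and keep the symbols $x_j,z_j,a_j$ for the limits. The moments of the restriction of $p$ to the small indices tend to $(1,I,r)$, where
\begin{equation}\label{eq:rare}
 r=\sum_{j\text{ rare}}a_jz_jx_j,\qquad\sum_{j\text{ rare}}a_jz_j^2\le1 .
\end{equation}
Let $\cV$ be the set of sums $\sum_{j\text{ rare}}k_jz_jx_j$ with integers $k_j\ge0$.

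\paragraph{Frequent types.} We may also assume that the sets $\{(x_i,s_i):|s_i|\le n^{3/4}\}$, formed from all rows of $X_n$, converge in the Hausdorff sense to a closed subset $\cR$ of the compact space $S\times[-\infty,\infty]$. The omitted rows have mass at most $n^{-1/2}$, while the mass of a neighborhood of a point of $S$ stays bounded away from zero. Therefore
\begin{equation}\label{eq:onto}
 \text{for every }x\in S\text{ there is an }s\in[-\infty,\infty]\text{ with }(x,s)\in\cR .
\end{equation}
This is the property that fails for worst-case designs. Let $\cK$ be the set of finite nonnegative combinations of the triples
\[
 (1,I,r),\qquad(1,xx^\top,sx)\ \text{ for }(x,s)\in\cR\text{ with }s\text{ finite},\qquad(0,0,\pm x)\ \text{ for }(x,\pm\infty)\in\cR .
\]
Call $w\in\R^d$ \emph{attainable} if $Gw+g\in\cV$ for some $(1,G,g)\in\cK$ with $G\succ0$.

\begin{lemma}\label{lem:realize}
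If $w$ is attainable, there are selections with $n\rho\to\|w\|^2$.
\end{lemma}

\begin{proof}
Each generator of $\cK$ is a limit of moments of weight vectors that are supported on a bounded number of rows with $|s_i|=o(n)$. For the three kinds of generators, take the small part of $p$, the weight $1$ on an approximating row, and the weight $1/|s_i|$ on an approximating row. Hence every $(1,G,g)\in\cK$ is such a limit.

Let $G\succ0$ and $Gw+g=v=\sum_jk_jz_jx_j$. Rescale the approximating weights to the mass $1-\sum_jk_j/n$; the factor tends to one. Round each weight up or down to a multiple of $1/n$, keeping the sum. This changes the moments by $o(1)$, because $|s_i|=o(n)$. Finally add $k_j$ copies of each rare row $j$. The result is a selection whose moments tend to $(1,G,g-v)$. Its scaled fit tends to $w$, and \eqref{eq:rho} applies.
\end{proof}

\paragraph{Witnesses.} Let $\theta>0$. A unit vector $\psi$ is a \emph{$\theta$-witness at $w_0$} if $\ip{G(w_0-\theta\psi)+g}\psi\ge0$ for all $(\tau,G,g)\in\cK$. With the convention $\pm\infty\cdot0=0$, this says that
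\begin{equation}\label{eq:witness}
 \ip{r+w_0}\psi\ge\theta\qquad\text{and}\qquad\big(s+\ip x{w_0}\big)\ip x\psi\ge\theta\ip x\psi^2\quad\text{for all }(x,s)\in\cR .
\end{equation}

\begin{lemma}[Alternative]\label{lem:alt}
If a subspace $E$ contains no $\theta$-witness at $w_0$, there are $(1,G,g)\in\cK$ with $G\succ0$ and $w\in w_0+E$ such that $\|w-w_0\|\le\theta$ and $Gw+g\perp E$.
\end{lemma}

\begin{proof}
For $E=\{0\}$ take $(1,I,r)$. Otherwise let $\cK_+$ be the convex set of triples in $\cK$ with $\tau>0$ and $G\succ0$. For each unit vector $\psi\in E$, some triple in $\cK$ has
\begin{equation}\label{eq:inward}
 \ip{G(w_0-\theta\psi)+g}\psi<0 .
\end{equation}
After adding a small multiple of $(1,I,r)$ it lies in $\cK_+$. The inequality is linear in the triple and persists near $\psi$. A finite partition of unity therefore gives a continuous map $\psi\mapsto(\tau_\psi,G_\psi,g_\psi)$ from the unit sphere of $E$ to $\cK_+$ that satisfies \eqref{eq:inward}. Extend it to the unit ball of $E$ by interpolating linearly along radii to $(1,I,r)$ at the center.

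Let $P_E$ be the orthogonal projection onto $E$. The continuous field $\Phi(u)=P_E[G_u(w_0-\theta u)+g_u]$ has $\ip{\Phi(u)}u<0$ on the sphere. If it had no zero in the ball, Brouwer's theorem would give a fixed point of $\Phi/\|\Phi\|$, which would violate this inequality. At a zero $u$ put $w=w_0-\theta u$ and divide the triple by $\tau_u$.
\end{proof}

\section{One label}\label{sec:one}

\begin{theorem}[One label]\label{thm:one}
For every feature distribution $\mu$ and every $\mu$-sequence,
\[
 \tfrac12\ \le\ \liminf_nnA_{X_n}(n)\ \le\ \limsup_nnA_{X_n}(n)\ \le\ \tfrac94\,\ell(\mu).
\]
If $\ell(\mu)=1$, and in particular if $\mu$ is rich, then $\lim_nnA_{X_n}(n)=\frac12$.
\end{theorem}

The linear growth in $\ell$ cannot be improved. The uniform distribution on $\be_1,\dots,\be_d$ has $\ell=d$, and the datasets in the proof of \citet[Theorem~11(i)]{borodow}, with repeated rows, form a $\mu$-sequence with $nA_{X_n}(n)>27d/128$.

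\begin{proof}[Proof of the lower bound]
Take a spike of rate $1/(2R)$. By \eqref{eq:spike}, $n\|w^*\|\to\frac12R^{-1/2}$. A selection that avoids $J_n$ has the fit zero. For any other selection, the inner product of the normal equations with $x_0$ gives
\[
 R-o(1)\le\sum_{i\in J_n}k_i\ip{x_i}{x_0}=\sum_ik_i\ip{x_i}{x_0}\ip{x_i}{\hat w}\le nR^{3/2}\|\hat w\| .
\]
In both cases $n\|\hat w-w^*\|\ge\frac12R^{-1/2}-o(1)$, uniformly in the selection. Since $nL^*\to1/(2R)$, we obtain $n\rho\ge\frac12-o(1)$.
\end{proof}

\begin{proof}[Proof of the upper bounds]
Choose labels and a subsequence along which $n\min_k\rho(k)$ tends to $\limsup_nnA_{X_n}(n)$, and form the limit game. Write $\ell=\ell(\mu)$. If $\ell=1$, take any $\theta>2^{-1/2}$, and otherwise take $\theta=\sqrt\ell$. By Lemma~\ref{lem:realize} it suffices to find a limit $w$ of attainable points with $\|w\|\le\theta$ if $\ell=1$, and with $\|w\|\le\frac32\theta$ if $\ell\ge2$.

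\emph{Step 1: a chain of rare rows.} Put $E_0=\R^d$. Suppose that $E_{j-1}$ contains a $\theta$-witness $\psi_j$ at the origin. By \eqref{eq:rare} and \eqref{eq:witness},
\[
 \sum_{i\text{ rare}}a_iz_i\ip{x_i}{\psi_j}\ \ge\ \theta\ \ge\ \theta\sum_{i\text{ rare}}a_iz_i^2 .
\]
So some rare row, which we rename $(x_j,z_j)$, has $z_jh_j\ge\theta z_j^2>0$, where $h_j=\ip{x_j}{\psi_j}$. By \eqref{eq:onto} there is a frequent type $(x_j,\sigma_j)\in\cR$ at the same point. With \eqref{eq:witness},
\begin{equation}\label{eq:pair}
 0<z_j/h_j\le1/\theta,\qquad\theta\le\sigma_j/h_j\le\infty .
\end{equation}
Put $E_j=E_{j-1}\cap x_j^\perp$ and continue.

For $(x,s)\in\cR$, every nonzero $\ip x{\psi_j}$ has the sign of $s$, by \eqref{eq:witness}. By \eqref{eq:onto} the $\psi_j$ are thus pairwise compatible, and with the $x_j$ they form a chain. The process stops after $q\le\ell$ steps, at a subspace $E_q$ that contains no $\theta$-witness at the origin.

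Let $\mathcal J$ be the set of $j\le q$ with $\sigma_j$ finite, and let $U=\spn\{x_j:j\le q,\ j\notin\mathcal J\}$. For $j\notin\mathcal J$ the numbers $\sigma_j$ and $z_j$ have the same sign, so $(0,0,\lambda z_jx_j)\in\cK$ for all $\lambda\ge0$. Every real number has the form $\lambda-k$ with $\lambda\ge0$ and $k\in\Z_{\ge0}$. Hence
\begin{equation}\label{eq:free}
 \text{every vector of }U\text{ equals }g'-v'\text{ with }(0,0,g')\in\cK\text{ and }v'\in\cV .
\end{equation}
If $\mathcal J$ is empty, Lemma~\ref{lem:alt} gives a point $w$ with $\|w\|\le\theta$ and $Gw+g\in E_q^\perp=U$. It is attainable by \eqref{eq:free}, and we are done. From now on let $\mathcal J$ be nonempty, with largest element $f$.

\emph{Step 2: spending the budget.} For $j\in\mathcal J\setminus\{f\}$ put $k_j=1$ and $\tau_j=z_j/\sigma_j$. By \eqref{eq:pair}, $0<\tau_j\le\theta^{-2}$. Give the remaining mass to the index $f$:
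\[
 \tau_f=1-\sum_{j\in\mathcal J\setminus\{f\}}\tau_j\ \ge\ 1-\frac{q-1}{\theta^2}\ >\ 0 .
\]
Let $k_f\ge0$ be an integer nearest to the positive number $\tau_f\sigma_f/z_f$, and define $t$ by $\tau_f(\sigma_f+th_f)=k_fz_f$. Then
\begin{equation}\label{eq:t}
 |t|\le\frac{z_f}{2\tau_fh_f}\le\frac{\theta}{2(\theta^2-q+1)}<\theta .
\end{equation}
Put
\[
 w_0=t\psi_f,\qquad(1,G_0,g_0)=\sum_{j\in\mathcal J}\tau_j\,(1,x_jx_j^\top,\sigma_jx_j)\in\cK,\qquad v=\sum_{j\in\mathcal J}k_jz_jx_j\in\cV .
\]
Every $w\in w_0+E_q$ has $\ip{x_j}w=0$ for $j<f$ and $\ip{x_f}w=th_f$. Therefore
\begin{equation}\label{eq:main}
 G_0w+g_0=v\qquad\text{for all }w\in w_0+E_q .
\end{equation}

\emph{Step 3: no witness at $w_0$.} Suppose that $\psi\in E_q$ is a $\theta'$-witness at $w_0$ for some $\theta'>0$. Let $(x,s)\in\cR$ with $s$ finite. Since $\psi_f$ is a $\theta$-witness at the origin, $|\ip x{\psi_f}|\le|s|/\theta$. By \eqref{eq:t} we can thus write $s+\ip x{w_0}=\lambda s$ with $0<\lambda\le1+|t|/\theta$. It follows that
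\begin{equation}\label{eq:back}
 s\ip x\psi\ge\frac{\theta\,\theta'}{\theta+|t|}\,\ip x\psi^2\quad\text{for all }(x,s)\in\cR,\qquad\ip r\psi\ge\theta'-|t| ;
\end{equation}
for infinite $s$ the first inequality is immediate.

If $q=\ell$, take $\theta'=\theta-|t|$. By \eqref{eq:back}, $\psi$ is compatible with $\psi_1,\dots,\psi_q$. Together with any point of $S$ outside $\psi^\perp$ it extends the chain, which is impossible. If $q<\ell$, take $\theta'=\theta+|t|$. Then \eqref{eq:back} makes $\psi$ a $\theta$-witness at the origin, which is also impossible.

In both cases Lemma~\ref{lem:alt} applies with this $\theta'$. It gives $(1,G_1,g_1)\in\cK$ with $G_1\succ0$ and $w\in w_0+E_q$ such that $G_1w+g_1\perp E_q$ and $\|w\|\le|t|+\theta'$. If $q=\ell$, then $\|w\|\le\theta$; this is the only case when $\ell=1$, since $q\ge1$. If $q<\ell$, then $\theta^2=\ell$ and \eqref{eq:t} gives $|t|\le\theta/4$, so $\|w\|\le\frac32\theta$.

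\emph{Step 4: mixing.} It remains to show that $w$ is a limit of attainable points. The space $E_q^\perp$ is the sum of the range of $G_0$ and $U$. So we can write $G_1w+g_1-v=G_0\xi+\zeta$ with $\zeta\in U$. For $0<\delta<1$ use \eqref{eq:free} to write $-\delta\zeta=g'-v'$, and put
\[
 G=(1-\delta)G_0+\delta G_1\succ0,\qquad g=(1-\delta)g_0+\delta g_1+g' .
\]
Then $(1,G,g)\in\cK$, and \eqref{eq:main} gives $Gw+g=v+v'+\delta G_0\xi$. So $w-e$ is attainable, where $e=\delta G^{-1}G_0\xi$. By the Cauchy--Schwarz inequality and $G_0\preceq G/(1-\delta)$,
\[
 e^\top Ge=\delta\,e^\top G_0\xi\le\delta\Big(\frac{e^\top Ge\cdot\xi^\top G_0\xi}{1-\delta}\Big)^{1/2},\qquad\text{so}\qquad
 \delta\,e^\top G_1e\le e^\top Ge\le\frac{\delta^2}{1-\delta}\,\xi^\top G_0\xi .
\]
Neither $G_1$ nor $\xi$ depends on $\delta$. Hence $e\to0$ as $\delta\to0$.
\end{proof}

\section{Several labels}\label{sec:several}

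The selector of Section~\ref{sec:one} needs the freedom to concentrate its design in one direction. A second label of negligible size can take this freedom away.

\begin{theorem}[Several labels]\label{thm:several}
Let $\mu$ be rich and give no mass to hyperplanes through the origin. For every $\mu$-sequence and every $m\ge2$,
\[
 \tfrac12\,d\kappa\ \le\ \liminf_nnA^{(m)}_{X_n}(n)\ \le\ \limsup_nnA^{(m)}_{X_n}(n)\ \le\ d\kappa .
\]
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:uniform}. For the lower bound let $m=2$, $u=x_0/\sqrt R$ and $h(x)=\ip xu$, and fix $\gamma\in(\frac12,1)$. We first find a continuous function $\phi$ on $S$ with
\begin{equation}\label{eq:phi}
 h\phi\le1\ \text{ on }S,\qquad\int x\,\phi\,d\mu=\gamma u .
\end{equation}
Since $\mu(h=0)=0$, the function $\phi_0=h/(h^2+\varepsilon)$ has $\int h\phi_0\,d\mu>\gamma$ for small $\varepsilon>0$. Consider the convex cone of the vectors $\int xh\chi\,d\mu$ with continuous $\chi\ge0$. Its dual cone consists of the vectors that are compatible with $u$, and by richness these are the nonnegative multiples of $u$. So the cone contains every vector with positive inner product with $u$, in particular $\int x\phi_0\,d\mu-\gamma u$. With the corresponding $\chi$, the function $\phi=\phi_0-h\chi$ satisfies \eqref{eq:phi}.

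Let the first label be a spike of rate $\frac12$ and the second $n^{-3/4}\phi(x_i)$. The two full fits and the optimal loss satisfy $nw_1^*\to x_0/2$, $n^{3/4}w_2^*\to\gamma u$ and $nL^*\to\frac12$. Take any sequence of selections with bounded $n\rho$. Both of their fits are within $O(1/n)$ of the full fits. Along a subsequence, $G_{k/n}\to G$ and $n\hat w_1\to w$, and then $n\rho\to2\|w-x_0/2\|^2$.

The normal equations of the second label and \eqref{eq:phi} give
\[
 \gamma\,u^\top Gu=\lim_n\sum_i\frac{k_i}n\,h(x_i)\phi(x_i)\le1 .
\]
Those of the first label read $G_{k/n}\,n\hat w_1=\sum_{i\in J_n}k_ix_i$. So the number $T$ of selected spike rows is bounded and may be taken constant, and $Gw=T\sqrt R\,u$. If $T=0$, then $w=0$ and $n\rho\to R/2$. If $T\ge1$, then
\[
 T^2R=\ip u{Gw}^2\le(u^\top Gu)(w^\top Gw)\le\gamma^{-1}T\sqrt R\,\ip uw .
\]
Hence $\ip uw\ge\gamma\sqrt R$, and the limit of $n\rho$ is at least $2(\gamma-\frac12)^2R$. Let $\gamma\to1$.
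\end{proof}

\paragraph{The value of labels.} Theorems~\ref{thm:blind}, \ref{thm:one} and~\ref{thm:several} give the following comparison.

\begin{corollary}[Value of labels]
Let $V^{(m)}(n)=B^{(m)}_{X_n}(n)/A^{(m)}_{X_n}(n)$ for a $\mu$-sequence.
\begin{enumerate}
\item[(i)] If $\mu$ is irreducible and $\mu(\{0\})=0$, all limit points of $V^{(1)}(n)$ lie in $[\,4d\kappa/(9\ell(\mu)),\ 2d\kappa\,]$.
\item[(ii)] Under the assumptions of Theorem~\ref{thm:several}, $V^{(1)}(n)\to2d\kappa$, whereas $\limsup_nV^{(m)}(n)\le2$ for every $m\ge2$.
\end{enumerate}
\end{corollary}

\section{Finite budgets on random designs}\label{sec:random}

Theorem~\ref{thm:one} pairs a rare row with a frequent row that has almost the same features. A random design of size polynomial in $d$ contains no such pairs. A polynomial gain remains, and we determine its order.

\begin{theorem}[Random designs]\label{thm:random}
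For every $K\ge2$ there are positive constants $d_K$, $c_K$ and $C_K$ with the following property. Let $d\ge d_K$, $n\ge d^{900}$ and $d^2n\le N\le n^K$, and put $\Lambda=\min\{d,\log n\}$. Let $X$ consist of $N$ independent uniform points on the sphere of radius $\sqrt d$ in $\R^d$. With probability at least $1-1/n$,
\[
 c_K\sqrt{d/\Lambda}\ \le\ nA_X(n)\ \le\ C_K\sqrt{d/\Lambda}\qquad\text{and}\qquad d/3\ \le\ nB_X(n)\ \le\ 3d .
\]
\end{theorem}

The upper bound holds for all labels simultaneously, including labels chosen with knowledge of $X$. The exponent $900$ comes from a generous separation of scales and has not been optimized.

\paragraph{Outline of the proof.} In every direction the design has many rows with a projection of order $\sqrt\Lambda$, and few with a larger one. If the frequent rows do not give an error of at most $\theta$, we again obtain a witness, and with it a rare row, or a small packet of rows, whose gradient $v$ has norm $O(\sqrt{d\Lambda}/\theta)$. We balance $v$ by frequent rows whose projections on $v/\|v\|$ have order $\sqrt\Lambda$. This requires a displacement of the fit of order $\|v\|/\Lambda$, which equals $\theta$ when $\theta^2\asymp\sqrt{d/\Lambda}$. For the lower bound the labels are the indicator of a few rows in a cap. The selected residuals form a linear relation among the rows, and such a relation must be spread over about $d/\Lambda$ of them. This forces a large fit as soon as one nonzero label is selected. The proof is in Appendix~\ref{app:random}.

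\section{Discussion}\label{sec:disc}

For rich features and scalar labels, the leading constant of unweighted selection for least squares is that of the one-dimensional mean. The dimension and the leverage return if the labels are hidden or if there is a second label. Our results do not determine the worst-case constant over designs, which is the question posed by \citet{borodow}. They raise the following further questions.

\emph{Other supports.} For $\ell\ge2$ the sign depth gives only an upper bound. An intercept with features in a cube has $\ell=d$, and we do not know whether its constant is bounded in $d$. Unbounded features are not covered by Theorem~\ref{thm:one}.

\emph{Smaller budgets.} What is the smallest budget at which the rate of Theorem~\ref{thm:random} holds? Does the rate persist when rows may not be repeated?

\appendix

\section{Proof of Theorem~\ref{thm:blind}}\label{app:blind}

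Since $\Sigma_{X_n}\to I$, the upper bound follows from \eqref{eq:uniform}. For the lower bound let $m=1$. Choose a subsequence and laws $Q_n$ whose worst-case expected ratios $\beta_n$ satisfy $n\beta_n\to\beta:=\liminf_nnB_{X_n}(n)<\infty$.

Under $Q_n$ the selected design is almost surely nonsingular. Otherwise we could add to the labels a large linear function that vanishes on the rows of a singular selection. This would move $w^*$ without changing $L^*$ or the fit of that selection. Thus $\hat w=\sum_ia_iy_i$ with random vectors $a_i$ that do not depend on the labels and vanish on unselected rows. For all labels,
\begin{equation}\label{eq:risk}
 \E\|\hat w-w^*\|^2\le(1+o(1))\,\beta_nL^*\le(1+o(1))\,\beta_n\,\E_Xy^2 .
\end{equation}
This includes labels with $L^*=0$, for which $\hat w=w^*$.

\emph{The selected proportions.} The random measures $\pi_n=\sum_i(k_i/n)\delta_{x_i}$ live on the compact set $S$, so we may assume that they converge in law to a random probability measure $\pi$. Put $G=\int xx^\top d\pi$. For labels $y_i=\phi(x_i)$ with continuous $\phi$, \eqref{eq:risk} shows that $\hat w\to\int x\phi\,d\mu$ in probability. The normal equations give $\int x\phi\,d\pi=G\int x\phi\,d\mu$ almost surely. Applying this to a countable dense set of functions $\phi$, we obtain almost surely the identity of vector measures
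\[
 x\,d\pi(x)=Gx\,d\mu(x).
\]
Away from the origin, $\pi$ therefore has the density $\lambda(x)=x^\top Gx/\|x\|^2$ with respect to $\mu$, and $Gx=\lambda(x)x$ for $\mu$-almost all $x$. So $S$ lies in the union of the eigenspaces of $G$, and by irreducibility $G=\lambda I$ with a number $\lambda$. Since $\mu(\{0\})=0$, we have $\lambda\le1$.

Let $U$ be a closed ball around $x_0$ with $0\notin U$ and $\mu(\partial U)=0$. We have shown that $\pi(U)\le\mu(U)$. The map $\pi\mapsto\pi(U)$ is bounded and upper semicontinuous, so $\limsup_n\E\pi_n(U)\le\mu(U)$.

\emph{The variance.} Sums below run over the rows in $U$. By \eqref{eq:risk} for the labels $\one_U$, we have $\E\sum a_i\to\int_Ux\,d\mu$. Averaging \eqref{eq:risk} over independent signs on $U$, with zero labels elsewhere, gives
\[
 \E\sum\big\|a_i-\Sigma_{X_n}^{-1}x_i/N_n\big\|^2\le(1+o(1))\,\beta_n\,\mu(U).
\]
The squared norms of the subtracted vectors sum to $O(1/N_n)=o(1/n)$. Hence $n\,\E\sum\|a_i\|^2\le\beta\mu(U)+o(1)$. At most $n\pi_n(U)$ terms are nonzero, so the Cauchy--Schwarz inequality gives
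\[
 \Big\|\E\sum a_i\Big\|^2\le n\,\E\pi_n(U)\cdot\E\sum\|a_i\|^2\le\beta\mu(U)^2+o(1).
\]
Thus $\beta\ge\|\int_Ux\,d\mu\|^2/\mu(U)^2$, which tends to $R$ as $U$ shrinks.\qed

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}

The constants $C_1,C_2$ and those in $O(\cdot)$ depend on $K$ only, and $d$ is large in terms of them. Put
\[
 b=n^{1/300}\ge d^3,\qquad H^2=\tfrac1{32}\min\{d,\log b\},\qquad\text{so that}\qquad\Lambda/9600\le H^2\le\Lambda,\quad H\ge3 .
\]

\subsection{Properties of the design}

With probability at least $1-1/n$ the following statements hold.
\begin{enumerate}
\item[(P1)] $\frac12I\preceq\Sigma_X\preceq2I$, and the first coordinates satisfy $|x_{i1}|\le C_1\sqrt\Lambda$ for all $i$.
\item[(P2)] For every intersection of at most six half-spaces, the mass of the rows in it differs from its probability by at most $n^{-1/3}=b^{-100}$.
\item[(P3)] $\big|\,\|\sum_i\alpha_ix_i\|-\sqrt d\,\|\alpha\|_2\big|\le C_1\sqrt\Lambda\,\|\alpha\|_1$ for all $\alpha\in\R^N$.
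\end{enumerate}
(P1) follows from the matrix Chernoff bound \citep{tropp}, with failure probability $2de^{-\Omega(N/d)}$, and from a union bound for the subgaussian variables $x_{i1}\in[-\sqrt d,\sqrt d]$.

The sets in (P2) have VC dimension $O(d)$, so the expected uniform deviation is $O(\sqrt{d/N})$ \citep[Section~8.3]{vershynin}. The bounded-differences inequality then gives (P2).

(P3) is trivial if $\Lambda=d$. Otherwise write $x_i=\sqrt d\,\gamma_i/\|\gamma_i\|$ with standard Gaussian vectors $\gamma_i$. The matrix deviation inequality \citep{liaw}, applied to the unit ball of $\ell_1^N$, states that with probability at least $1-2e^{-u^2}$,
\[
 \sup_{\|\alpha\|_1\le1}\Big|\,\Big\|\sum_i\alpha_i\gamma_i\Big\|-\sqrt d\,\|\alpha\|_2\Big|=O\big(\sqrt{\log N}+u\big).
\]
Take $u^2=2\log n$. By Gaussian concentration, $\|x_i-\gamma_i\|=\big|\|\gamma_i\|-\sqrt d\big|=O(\sqrt{\log n})$ for all $i$ with probability at least $1-n^{-2}$. This proves (P3).

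From now on $X$ is a fixed design with these properties. The projection of the uniform distribution to a three-dimensional subspace $L$ has a density proportional to $(1-\|y\|^2/d)^{(d-5)/2}$. For $\|y\|\le4H$ we have $\|y\|^2\le\frac12\min\{d,\log b\}$, and the density is at least $c_0e^{-\|y\|^2}\ge c_0b^{-1/2}$ with an absolute constant $c_0>0$. Applying (P2) to a cube of side $\eta\le1$ in $L$, we obtain
\begin{equation}\label{eq:density}
 \operatorname{mass}\{i:\|P_Lx_i-y\|\le\eta\}\ge c_0\eta^3b^{-1/2}-b^{-100}\qquad\text{for all }y\in L\text{ with }\|y\|\le3H .
\end{equation}

\subsection{The label-blind value}

The upper bound is \eqref{eq:uniform} with $R'=2d$ and $\varepsilon=\frac1{10}$. For the lower bound use, in this paragraph only, coordinates with $\Sigma_X=I$, so that $\|x_i\|^2\le2d$. As in Appendix~\ref{app:blind} we may assume that $\hat w=\sum_ia_iy_i$ with at most $n$ nonzero vectors $a_i$. They satisfy $\sum_ia_ix_i^\top=I$. Taking the trace gives $d^2\le2dn\sum_i\|a_i\|^2$. Independent random signs as labels have $L^*\le1$ and the mean excess loss
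\[
 \sum_i\|a_i-x_i/N\|^2=\sum_i\|a_i\|^2-\frac dN\ge\frac d{2n}-\frac dN\ge\frac d{3n}.
\]

\subsection{The lower bound with labels}

Let $c_1>0$ be a small constant, on which the implied constants below do not depend. By \eqref{eq:density} there is a set $J$ of $\lceil c_1N\sqrt d/(n\Lambda^{3/2})\rceil$ rows with $x_{i1}\ge H$. Since $N\ge d^2n$ and $d$ is large, $|J|\ge c_1d\ge d/\Lambda$. Let $p=|J|/N$ and take the labels $\one_J$. By (P1) and (P3),
\[
 pH/2\le\|w^*\|=O(p\sqrt\Lambda),\qquad0<L^*\le p .
\]
We show that every selection has $\hat w=0$ or $\|\hat w\|\ge2\|w^*\|$. Its excess loss is then at least $\frac12\|w^*\|^2$, so $\rho\ge pH^2/8\ge c_K\sqrt{d/\Lambda}/n$.

A selection that avoids $J$ has $\hat w=0$. Suppose that a selection meets $J$ and has $\|\hat w\|<2\|w^*\|$. Then $|\ip{x_i}{\hat w}|\le\frac12$ for all $i$. Put $\alpha_i=k_i(y_i-\ip{x_i}{\hat w})$, so that $\sum_i\alpha_ix_i=0$. Let $\alpha'$ and $\alpha''$ be the parts of $\alpha$ on $J$ and outside $J$. The vector $\alpha'$ is nonnegative and has an entry of size at least $\frac12$. By (P3),
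\begin{equation}\label{eq:kashin}
 \tfrac12\sqrt d\le\sqrt d\,\|\alpha\|_2\le C_1\sqrt\Lambda\,\|\alpha\|_1 .
\end{equation}
Let $v=\sum_i\alpha_i'x_i=-\sum_i\alpha_i''x_i$. By (P3) for $\alpha'$ and \eqref{eq:kashin}, $\|v\|\le2C_1\sqrt\Lambda\|\alpha\|_1$. The first coordinate of $v$ shows that $H\|\alpha'\|_1\le C_1\sqrt\Lambda\|\alpha''\|_1$, so $\|\alpha\|_1=O(\|\alpha''\|_1)$. Moreover
\[
 \|\alpha''\|_1^2\le n\sum_{i\notin J}k_i\ip{x_i}{\hat w}^2=n\ip v{\hat w}\le2C_1n\sqrt\Lambda\,\|\alpha\|_1\|\hat w\| .
\]
Together these give $\|\alpha\|_1=O(n\sqrt\Lambda\|\hat w\|)=O(np\Lambda)=O(c_1\sqrt{d/\Lambda})$. For small $c_1$ this contradicts \eqref{eq:kashin}.

\subsection{The upper bound with labels}

Fix the labels and use the notation $s_i$, $G_c$, $g_c$, $\nabla_c$ of Section~\ref{sec:setting}. Here $\be_i$ denotes the unit weight on row $i$. Let $\theta=C_2(d/\Lambda)^{1/4}$, with $C_2$ so large that, for large $d$,
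\begin{equation}\label{eq:theta}
 64\le\theta\le\sqrt d,\qquad64\,C_1\sqrt{d\Lambda}/\theta\le\theta H^2/4 .
\end{equation}
By \eqref{eq:rho} it suffices to find a selection with a scaled fit of norm $O(\theta)$. Put $\delta=b^{-25}$, $\varepsilon=b^{-60}$ and
\[
 F_0=\{i:|s_i|\le b^5\}\ \subset\ F=\{i:|s_i|\le b^{163}\}\ \subset\ F_1=\{i:|s_i|\le n/b\}.
\]
For $j=0,1$ let $\nu_j=\one_{F_j}/N$ and $r_j=g_{\nu_j}$. Since $\E_Xs^2=n$, the rows outside $F_1$ have mass at most $b^2/n$, and so $G_{\nu_1}\succeq I/4$. Since also $\E_Xsx=0$, we have $\|r_1\|\le\sqrt d\,b\le b^2$. Moreover $\|r_0\|\le\sqrt d\,b^5\le b^6/2$.

\begin{lemma}[Rounding]\label{lem:round}
Let $c=c'+c''$ be a sum of weight vectors with $|c|=1$ and $nc'$ integral, and let $\|w\|\le\theta$. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $c''$ is supported on $F_1$, $G_c\succeq I/20$ and $\|\nabla_c(w)\|\le1$.
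\item[(b)] $c''$ is supported on $F$, $G_c\succeq\varepsilon I/4$ and $\nabla_c(w)=0$.
\end{enumerate}
Then some selection has a scaled fit of norm $O(\theta)$.
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem we may reduce the support of $c''$ to at most $d^2$ rows without changing its moments. Round these weights up or down to multiples of $1/n$, keeping their sum. This changes $G_c$ by at most $d^3/n$ in norm. It changes $\nabla_c(w)$ by at most $d^{5/2}(\max|s_i|+d)/n$, with the maximum over the support of $c''$. The last bound is at most $1$ in case (a) and at most $\varepsilon$ in case (b). So the new gradient vanishes within distance $O(1)$ of $w$.
\end{proof}

Each of the following steps either ends the proof by Lemma~\ref{lem:round} or yields information for the next one.

\emph{Step 1: most residuals are small.} Suppose that some weights $(1+\xi_i)/N$ on $F_1$ with $|\xi_i|\le\frac12$ have $g_c=0$. After normalization they satisfy (a) with $w=0$, and we are done. Otherwise separation gives a unit vector $u$ with
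\[
 \tfrac12\,\E_X\big[\,|s\ip xu|\,\one_{F_1}\big]\le\|r_1\|\le b^2 .
\]
Let $\eta\in\{b^{-1},b^{-80}\}$. The one-dimensional marginals of the sphere have density at most $\frac12$. By (P2), the rows with $|\ip{x_i}u|\le\eta/4$ thus have mass at most $\eta/4+b^{-100}$. By Markov's inequality, the other rows of $F_1$ with $|s_i|>b^3/\eta^2$ have mass at most $8\eta/b$. Altogether the rows with $|s_i|>b^3/\eta^2$ have mass at most $\eta$.

So the complements of $F_0$ and $F$ have masses at most $b^{-1}$ and $b^{-80}$. In particular $G_{\nu_0}\succeq I/4$. By \eqref{eq:density}, for every three-dimensional subspace $L$ and every $y\in\R^d$ with $\|y\|\le3H$,
\begin{equation}\label{eq:cover}
 \min_{i\in F}\|P_L(x_i-y)\|\le\delta,\qquad\min_{i\in F_0}\|P_L(x_i-y)\|\le1 .
\end{equation}

\emph{Step 2: a witness.} Let $\mathcal C$ be the polytope of weights $c\ge\varepsilon\nu_0$ of mass one that are supported on $F$. The function
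\[
 w\mapsto\max_{c\in\mathcal C}\big[\tfrac12w^\top G_cw+\ip{g_c}w\big]
\]
is strongly convex and vanishes at zero. At its minimizer $w$, some $c\in\mathcal C$ has $\nabla_c(w)=0$. If $\|w\|\le\theta$, we are done by (b). Otherwise put $\psi=-w/\|w\|$ and $h_i=\ip{x_i}\psi$. Since the minimum is at most zero, $\ip{g_c}\psi\ge\frac\theta2\psi^\top G_c\psi$ for all $c\in\mathcal C$.

Apply this to $c=\nu_0/|\nu_0|$, and to $c=(1-\varepsilon|\nu_0|)\be_i+\varepsilon\nu_0$ with $i\in F$. The second choice gives $s_ih_i\ge h_i^2-b^{-54}$. Since $\delta^2=b^{-50}$, we obtain
\begin{equation}\label{eq:sign}
 \ip{r_0}\psi\ge\theta/8,\qquad s_i>0\quad\text{for all }i\in F\text{ with }h_i\ge\delta .
\end{equation}

\begin{lemma}[Cone]\label{lem:cone}
Let $v\ne0$, $\hat v=v/\|v\|$ and $\ip{\hat v}\psi\ge\delta$. Every $v'$ with $\|v'-v\|\le\frac14\ip v\psi$ is a nonnegative combination of rows $x_i$ with $i\in F$, $s_i>0$ and $\ip{x_i}{\hat v}\ge H$.
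\end{lemma}

\begin{proof}
Otherwise some unit vector $u$ has $\ip{v'}u>0$ and $\ip{x_i}u\le0$ for all these rows. Apply \eqref{eq:cover} to a subspace that contains $\psi$, $\hat v$ and $u$, and to $y=2Hv'/\|v\|+2\delta u$. We obtain $i\in F$ with
\[
 \ip{x_i}u\ge\delta,\qquad\ip{x_i}{\hat v}\ge\tfrac32H-3\delta\ge H,\qquad h_i\ge\tfrac32H\delta-3\delta\ge\delta .
\]
By \eqref{eq:sign} this row has $s_i>0$, which contradicts the choice of $u$.
\end{proof}

\emph{Step 3: a packet of rows.} We construct weights $c'$ such that $nc'$ is integral and $v=-g_{c'}$ satisfies
\begin{equation}\label{eq:packet}
 |c'|\le2b^{-7},\qquad\ip v\psi\ge b^{-6},\qquad\|v\|\le\theta H^2/4 .
\end{equation}

In the \emph{rare case}, $\ip{r_1}\psi\ge\theta/16$. Put $z_i=-s_i/n$. Then $r_1=\frac nN\sum_{i\notin F_1}z_ix_i$ and $\frac nN\sum_iz_i^2=1$. Let $\alpha_i=h_i$ if $|h_i|>2C_1\sqrt\Lambda$, and $\alpha_i=0$ otherwise. By (P3),
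\[
 \|\alpha\|_2^2=\Big\langle\sum_i\alpha_ix_i,\psi\Big\rangle\le\sqrt d\,\|\alpha\|_2+\tfrac12\|\alpha\|_2^2,\qquad\text{so}\qquad\|\alpha\|_2\le2\sqrt d .
\]
By the Cauchy--Schwarz inequality, the rows with $\alpha_i\ne0$ contribute at most $2\sqrt{dn/N}\le\theta/32$ to $\ip{r_1}\psi$. Hence some $j\notin F_1$ has $|h_j|\le2C_1\sqrt\Lambda$ and $z_jh_j\ge\theta z_j^2/32$. Take $c'=\be_j/n$, so that $v=z_jx_j$. Since $1/b<|z_j|\le64C_1\sqrt\Lambda/\theta$, \eqref{eq:theta} gives \eqref{eq:packet}, and even $\ip v\psi\ge b^{-2}$.

In the \emph{diffuse case}, $\ip{r_1}\psi<\theta/16$. The weights $b^{-6}(\nu_1-\nu_0)$ have mass at most $b^{-7}$. Their gradient at zero has norm at most $1$, and by \eqref{eq:sign} its inner product with $\psi$ is at most $-b^{-6}$. Reduce the support to $d+1$ rows, keeping the mass and this gradient. Round to multiples of $1/n$, upward where $s_ih_i<0$ and downward elsewhere, and call the result $c'$. The inner product with $\psi$ does not increase, and the gradient changes by at most $(d+1)\sqrt d/b\le1$. This gives \eqref{eq:packet}.

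It remains to balance the gradient with a total mass of exactly one. Call $i\in F$ a \emph{slab row} if $\delta\le h_i\le3\delta$. Slab rows have $s_i>0$. Steps 4 and 5 treat two complementary cases.

\emph{Step 4: some slab row $i_1$ has $s_{i_1}\le b^{16}$.} For $0\le t\le\theta$ put $v(t)=-\nabla_{c'+\varepsilon\nu_0}(t\hat v)$. This vector is affine in $t$, and
\[
 \|v(t)-v\|\le\varepsilon b^6+3b^{-7}d\theta\le\tfrac14b^{-6}.
\]
By \eqref{eq:packet}, Lemma~\ref{lem:cone} applies to $v(0)$ and $v(\theta)$. Interpolating the two representations gives $v(t)=\sum_i\alpha_i(t)x_i$ with continuous $\alpha_i(t)\ge0$, supported on the rows of that lemma. The weights
\[
 c(t)=c'+\varepsilon\nu_0+\sum_i\frac{\alpha_i(t)}{s_i+t\ip{x_i}{\hat v}}\,\be_i
\]
are continuous in $t$ and satisfy $\nabla_{c(t)}(t\hat v)=0$. Since $H\sum_i\alpha_i(\theta)\le\ip{v(\theta)}{\hat v}\le2\|v\|$,
\[
 |c(\theta)|\le3b^{-7}+\frac{2\|v\|}{\theta H^2}<1 .
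\]
If $|c(0)|\ge1$, some $c(t)$ has mass one, and we are done by (b).

If $|c(0)|<1$, consider $v''=v(0)-s_{i_1}x_{i_1}$. It has $\ip{v''}\psi\ge\frac34b^{-6}-3\delta b^{16}\ge\frac12b^{-6}$ and $\|v''\|\le b^{17}$. So Lemma~\ref{lem:cone}, with $v''$ in place of both $v$ and $v'$, writes $v''=\sum_i\alpha_ix_i$ with $\alpha_i\ge0$ on rows of $F$ with $s_i>0$. The weights $c'+\varepsilon\nu_0+\be_{i_1}+\sum_i(\alpha_i/s_i)\be_i$ have mass above one and zero gradient at the origin. A convex combination with $c(0)$ has mass one and satisfies (b) with $w=0$.

\emph{Step 5: every slab row has $s_i>b^{16}$.} We first balance the direction $\psi$ alone. We claim that there are weights $c^*$ of mass one on $F_1$, an integer $0\le k\le b^8$ and a number $|t|\le\theta$ with
\[
 G_{c^*}\succeq I/8,\qquad\|g_{c^*}\|\le b^6,\qquad p:=kv-\nabla_{c^*}(t\psi)\perp\psi .
\]
In the diffuse case take $k=0$, and take the convex combination $c^*$ of $\nu_0/|\nu_0|$ and $\nu_1/|\nu_1|$ with $\ip{g_{c^*}}\psi=\theta/8$. As $G_{c^*}\succeq I/4$, the equation for $t$ gives $|t|\le\theta/2$.

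In the rare case, \eqref{eq:cover} gives $i_0\in F_0$ with $h_{i_0}\ge2H$. Take $c^*=\frac12(\be_{i_0}+\nu_0/|\nu_0|)$, which has $\psi^\top G_{c^*}\psi\ge2H^2$ and $\ip{g_{c^*}}\psi>0$. Take $k=\lfloor\ip{g_{c^*}}\psi/\ip v\psi\rfloor\le b^8$. Then $|t|\le\|v\|/(2H^2)\le\theta$. This proves the claim. In both cases $\|p\|\le b^9$ and $|kc'|\le b^8/n$.

For a unit vector $u\perp\psi$, \eqref{eq:cover} with $y=2\delta\psi+2u$ gives a slab row with $\ip{x_i}u\ge1$. So the convex hull of the projections of the slab rows to $\psi^\perp$ contains the unit ball of $\psi^\perp$. Write $p=\sum_i\alpha_i(x_i-h_i\psi)$ over slab rows, with $\alpha_i\ge0$ and $\sum_i\alpha_i=\|p\|$. The weights $\tilde c=kc'+\sum_i(\alpha_i/s_i)\be_i$ have mass $\tau\le2b^{-7}$. The weights $c=(1-\tau)c^*+\tilde c$ have mass one, and
\[
 \nabla_c(t\psi)=-\tau\,\nabla_{c^*}(t\psi)+\Big(\sum_i\alpha_ih_i\Big)\psi+t\,G_{\tilde c}\,\psi .
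\]
The norm of this vector is at most $2\tau b^6+3\delta b^9+\tau d\theta\le1$. So (a) holds with the integral part $kc'$ and $w=t\psi$. This completes the proof of Theorem~\ref{thm:random}.\qed

\begin{thebibliography}{99}\small
\bibitem[Amenta et~al.(2000)]{amenta} N.~Amenta, M.~Bern, D.~Eppstein and S.-H.~Teng. Regression depth and center points. \emph{Discrete Comput. Geom.} 23:305--323, 2000.
\bibitem[Borodow(2026)]{borodow} E.~Borodow. The value of labels in data selection for least squares. arXiv:2611.28169, 2026.
\bibitem[Borwein and Wolkowicz(1981)]{borwein} J.~M.~Borwein and H.~Wolkowicz. Facial reduction for a cone-convex programming problem. \emph{J. Austral. Math. Soc. Ser. A} 30, 1981.
\bibitem[Boutsidis et~al.(2013)]{boutsidis} C.~Boutsidis, P.~Drineas and M.~Magdon-Ismail. Near-optimal coresets for least-squares regression. \emph{IEEE Trans. Inform. Theory} 59, 2013.
\bibitem[Chen and Price(2019)]{chen} X.~Chen and E.~Price. Active regression via linear-sample sparsification. \emph{COLT}, 2019.
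\bibitem[Garnaev and Gluskin(1984)]{garnaev} A.~Yu.~Garnaev and E.~D.~Gluskin. The widths of a Euclidean ball. \emph{Dokl. Akad. Nauk SSSR} 277, 1984.
\bibitem[Gilstein and Leamer(1983)]{gilstein} C.~Z.~Gilstein and E.~E.~Leamer. The set of weighted regression estimates. \emph{J. Amer. Statist. Assoc.} 78, 1983.
\bibitem[Hanneke et~al.(2025)]{hanneke} S.~Hanneke, S.~Moran, A.~Shlimovich and A.~Yehudayoff. Data selection for ERMs. \emph{COLT}, 2025. arXiv:2504.14572.
\bibitem[Ito and Louren\c{c}o(2017)]{ito} M.~Ito and B.~F.~Louren\c{c}o. A bound on the Carath\'eodory number. \emph{Linear Algebra Appl.} 532, 2017.
\bibitem[Kashin(1977)]{kashin} B.~S.~Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 41, 1977.
\bibitem[Liaw et~al.(2017)]{liaw} C.~Liaw, A.~Mehrabian, Y.~Plan and R.~Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2169, Springer, 2017.
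\bibitem[Liu and Wang(2026)]{liu} Z.~Liu and H.~Wang. Weighted data selection: sharp upper-half and five-dimensional laws. arXiv:2610.00101, 2026.
\bibitem[Ma et~al.(2018)]{ma} Y.~Ma, R.~Nowak, P.~Rigollet, X.~Zhang and X.~Zhu. Teacher improves learning by selecting a training subset. \emph{AISTATS}, 2018. arXiv:1802.08946.
\bibitem[Manski(1985)]{manski} C.~F.~Manski. Semiparametric analysis of discrete response: asymptotic properties of the maximum score estimator. \emph{J. Econometrics} 27, 1985.
\bibitem[Rousseeuw and Hubert(1999)]{rousseeuw} P.~J.~Rousseeuw and M.~Hubert. Regression depth. \emph{J. Amer. Statist. Assoc.} 94, 1999.
\bibitem[Tropp(2012)]{tropp} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem[Vershynin(2018)]{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
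\bibitem[Zhang(2026)]{zhang} G.~Zhang. Exact risk ratios for weighted data selection in linear regression. arXiv:2608.28007, 2026.
\end{thebibliography}

\end{document}
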